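\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\textbf{\large On the admissibility of best invariant estimators of a continuous distribution function under integrated balanced loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A continuous distribution function $F$ is to be estimated from $n\ge2$ observations under the quadratic integrated balanced loss of Jafari Jozani, Leblanc and Marchand. These authors showed that their best invariant rule $d_w^*$ is inadmissible when the weight $w$ is a constant in $(0,1)$. We determine exactly how far this extends to invariant weights. Unless $w\equiv1$, the rule is admissible if and only if $w<1$ on just one of the $n+1$ intervals cut out by the data, say the $i$th, and $1/i+1/(n+2-i)\ge1/2$. The main step is to show that, for a continuous sample of size $m$ and squared error, the plotting position $i/(m+1)$ is admissible for the value of $F$ at the $i$th order statistic if and only if $1/i+1/(m+1-i)\ge 1/2$. We also construct two non-invariant weights that lie almost surely in $(0,1)$. Under the first, $d_w^*$ is admissible for every $n\ge2$. Under the second, it is admissible among all $[0,1]$-valued estimators, monotone or not, if and only if $n$ is even.
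\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ be a sample from an unknown continuous distribution function (cdf) $F$, and let $F_n$ be the empirical cdf. Under the Cram\'er--von Mises loss $\int(d-F)^2dF$, the best estimator that is invariant under increasing transformations is $d^*=(nF_n+1)/(n+2)$ (Aggarwal, 1955). Jafari Jozani, Leblanc and Marchand (2013), hereafter JLM, proposed rewarding closeness to a target estimator $d_0$ as well, through the integrated balanced loss
\begin{equation}\label{loss}
L_{w,d_0}(d,F)=\int_\RR\big\{w(x,t)(d(t)-d_0(t))^2+(1-w(x,t))(d(t)-F(t))^2\big\}\,dF(t).
\end{equation}
A distinctive feature of \eqref{loss} is that the weight may depend on the data and may equal $1$. Indeed, JLM recommend taking $w=1$ outside the range of the sample, so as to obtain a genuine cdf. For invariant $w$ and $d_0$, they prove that
\begin{equation}\label{dw}
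d_w^*=w\,d_0+(1-w)\,d^*
\end{equation}
is best invariant and minimax. Their inadmissibility result (JLM, Theorem 6), on the other hand, requires $w$ to be constant. Our purpose is to find out how far that result can be extended.

Earlier work suggests that it might extend without restriction. Brown (1988) showed that $d^*$ is inadmissible under Cram\'er--von Mises loss. Yu (1989a) reached the same conclusion for the best invariant estimator under a range of weights $F^\alpha(1-F)^\beta$. The admissibility results known to us either concern samples of size at most two (Yu, 1989b), or allow discrete distributions in the parameter space (Cohen and Kuo, 1985; Brown, 1988; Yu, 1998).

It turns out that there are exceptions for every $n$, and that for invariant weights they can all be listed. The rule $d^*_w$ is inadmissible as soon as $w<1$ on two of the intervals between the observations. With only one such interval, the problem becomes that of estimating $F(Z_i)$, where $Z_i$ is the $i$th smallest and $j$th largest member of a sample. The usual estimate is the plotting position $i/(i+j)$. Decision-theoretic choices among \emph{constant} plotting positions are discussed by Hosseini and Takemura (2014). We allow arbitrary functions of the data, and prove that $i/(i+j)$ is admissible exactly when
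\begin{equation}\label{crit}
\frac1i+\frac1j\ge\frac12 .
\end{equation}

Several ideas in the proofs are borrowed. Perturbing an invariant rule according to the position of the data relative to a fixed point, and studying a multinomial analogue, both come from Brown (1988). Finding distributions under which a given estimator is nearly invariant is the method of Yu and Chow (1991). We do this in several clusters at once by means of Ramsey's theorem, whose use for reducing to order-based rules goes back at least to Moran, Snir and Manber (1985). The multinomial problem is then treated face by face, in the manner of stepwise Bayes arguments (Hsuan, 1979).

Section 2 contains a risk representation and the criterion \eqref{crit} (Theorem \ref{thm.pp}). Section 3 gives explicit dominating estimators (Theorem \ref{thm.two}) and the classification of invariant weights (Theorem \ref{thm.class}). In Section 4 we turn to weights that depend on the spacings of the data. These can make $d_w^*$ admissible although $w<1$ almost surely, and the outcome can depend on the parity of $n$ (Theorem \ref{thm.parity}). Section 5 has some closing comments, and all proofs are collected in the Appendix.

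\section{Risk differences and plotting positions}

\subsection{Preliminaries}

Let $\FF$ be the set of continuous cdf's on $\RR$, and let $\Phi$ be the standard normal cdf. Take $n\ge2$ and put
$$m=n+1,\qquad N=m+1 .$$
Write $Y_1<\cdots<Y_n$ for the order statistics of $X$, with $Y_0=-\infty$ and $Y_{n+1}=\infty$. The \emph{steps} are the intervals $J_i=\{t\in\RR: Y_{i-1}\le t<Y_i\}$, $i=1,\ldots,m$. Thus $d^*=i/N$ on $J_i$.

An estimator is a Borel map $d:\RR^n\times\RR\to[0,1]$, and its risk is $R(d,F)=E_FL_{w,d_0}(d,F)$. It is admissible if no estimator has risk at most as large for all $F\in\FF$ and smaller for some. We do not require monotonicity in $t$, since $d_w^*$ itself can fail to be monotone. Our admissibility statements therefore hold a fortiori against monotone competitors, and we say explicitly when a dominating estimator is monotone.

The target $d_0$ is any estimator. The weight $w:\RR^n\times\RR\to[0,1]$ is Borel and symmetric in $x$. It is \emph{invariant} if it equals a constant $w_i$ on each $J_i$. In all cases, $d_w^*$ is defined by \eqref{dw}.

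Let $\ZZ=\{z\in\RR^m:z_1<\cdots<z_m\}$, and let $z_{-i}$ be $z$ with its $i$th coordinate deleted. For a function $e(x,t)$ that is symmetric in $x$, set
$$e_i(z)=e(z_{-i},z_i),\qquad a_i(z)=1-w(z_{-i},z_i),\qquad z\in\ZZ,$$
and write $e(z)=(e_1(z),\ldots,e_m(z))$. Finally, $Z=(Z_1,\ldots,Z_m)$ denotes the order statistics of a sample of size $m$ from $F$.

\begin{lemma}\label{lem.risk}
If $e=d-d_w^*$ is symmetric in $x$, then $R(d,F)-R(d_w^*,F)=D(e,F)/m$, where
\begin{equation}\label{D}
D(e,F)=\sum_{i=1}^mE_F\Big[e_i(Z)^2-2a_i(Z)e_i(Z)\Big(F(Z_i)-\frac iN\Big)\Big].
\end{equation}
Moreover, $d_w^*$ is admissible if every Borel $e:\ZZ\to[-1,1]^m$ with $D(e,\cdot)\le0$ on $\FF$ satisfies $e(Z)=0$ almost surely under each $F\in\FF$.
\end{lemma}
\begin{proof} See Section \ref{p.risk}. \end{proof}

\subsection{Admissibility of a plotting position}

A single term of \eqref{D} with $a_i=1$ compares two estimators of the random quantity $F(Z_i)$. The following theorem settles that comparison for every $m\ge1$.

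\begin{thm}\label{thm.pp}
Let $1\le i\le m$, $N=m+1$ and $j=N-i$. Consider estimating $F(Z_i)$ by a Borel function $\delta$ of the sample of size $m$, with risk $E_F(\delta-F(Z_i))^2$, $F\in\FF$. The constant $i/N$ is admissible if and only if \eqref{crit} holds. More precisely:
\begin{enumerate}
\item[(a)] Suppose \eqref{crit} holds, and let $g$ be a bounded Borel function such that
\begin{equation}\label{gineq}
E_F\big[g(Z)^2-2g(Z)(F(Z_i)-i/N)\big]\le0\qquad\text{for all }F\in\FF .
\end{equation}
Then $g(Z)=0$ almost surely under each $F\in\FF$.
\item[(b)] Suppose \eqref{crit} fails. Fix $t_0\in\RR$ and let $K$ be the number of observations less than $t_0$. There is a function $\gamma$ on $\{0,\ldots,m\}$, with $\gamma(i-1)\ge\gamma(i)$, such that $i/N+\epsilon\gamma(K)$ dominates $i/N$ for all small $\epsilon>0$. The improvement is strict whenever $0<F(t_0)<1$.
\end{enumerate}
\end{thm}
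\begin{proof} See Sections \ref{p.cells}--\ref{p.pp}. \end{proof}

\begin{rem}
Condition \eqref{crit} holds whenever $\min(i,j)\le2$. Its other solutions are $(3,3)$, $(3,4)$, $(3,5)$, $(3,6)$, $(4,4)$ and their transposes. These happen to be the symbols of the regular polyhedra and the regular tilings of the plane, although we know of no geometric explanation. The resulting ranks are shown in Table \ref{tab}.
\end{rem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Sample size & $m\le7$ & $m=8$ & $m\ge9$\\
\midrule
Ranks $i$ & all & $1,2,3,6,7,8$ & $1,\,2,\,m-1,\,m$\\
\bottomrule
\end{tabular}
\caption{Ranks for which $i/(m+1)$ is admissible for $F(Z_i)$.}\label{tab}
\end{table}

\begin{example}(Tolerance limits)
The coverage of the distribution-free tolerance interval $(-\infty,Z_i]$ is $F(Z_i)$, with mean $i/(m+1)$ (Wilks, 1941). A mean coverage of exactly $0.95$ is available for $m=19,39,59,\ldots$. Reporting $0.95$ as the estimated coverage is admissible for $m=19$ and $m=39$, and for none of the larger sizes.
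\end{example}

\begin{example}(The sample median)
For odd $m$, the estimate $1/2$ of the value of $F$ at the sample median is admissible if and only if $m\le7$. For $m=11$, let $\gamma$ take the values $-1,2,-2,1$ at $4,5,6,7$ and vanish elsewhere. With $s=F(t_0)(1-F(t_0))$, identity \eqref{twocell} below shows that adding $\epsilon\gamma(K)$ changes the risk by
$$\epsilon s^4\big\{\epsilon(330+858s)-33(5-50s+126s^2)\big\}.$$
Since $5-50s+126s^2\ge5/126$, this is negative for $\epsilon=1/500$ and $0<s\le1/4$.
\end{example}

\section{Invariant weights}

We begin by extending the inadmissibility conclusion of JLM well beyond constant weights. Invariance of $w$ is not needed for this. Given $1\le i<i'\le m$ and $t_0\in\RR$, define
$$\xi(x,t)=\II(t\in J_{i'},\ Y_i<t_0\le t)-\II(t\in J_i,\ t<t_0\le Y_{i'-1}).$$

\begin{thm}\label{thm.two}
Suppose that, for some $\eta>0$, we have $w(x,t)\le1-\eta$ whenever $t\in J_i\cup J_{i'}$. Then, for $0<\epsilon<\eta^2/(2^NN^2)$, the estimator $d_w^*+\epsilon\,\xi/(1-w)$, with $0/0=0$, dominates $d_w^*$ under loss \eqref{loss}. The improvement is strict whenever $0<F(t_0)<1$.
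\end{thm}
\begin{proof} See Section \ref{p.two}. \end{proof}

Together, Theorems \ref{thm.pp} and \ref{thm.two} give a complete answer for invariant weights.

\begin{thm}\label{thm.class}
Let $w$ be invariant and let $d_0$ be any target. Then $d_w^*$ is admissible under loss \eqref{loss} if and only if either $w_1=\cdots=w_{n+1}=1$, or there is exactly one $i$ with $w_i<1$ and
$$\frac1i+\frac1{n+2-i}\ge\frac12 .$$
In the remaining cases, if $d_w^*$ takes non-random values $u_1<\cdots<u_{n+1}$ on the steps, then the dominating estimator can be chosen nondecreasing, right-continuous, and equal to $d_w^*$ wherever $w=1$.
\end{thm}
\begin{proof} See Section \ref{p.class}. \end{proof}

\begin{example}(Genuine cdf's)
Following the recommendation of JLM, take $d_0=F_n$, with $w=1$ on the two unbounded steps and $w$ equal to a constant in $(0,1)$ on the others. Then $d_w^*$ is a minimax estimator and a genuine cdf. By Theorem \ref{thm.class}, it is admissible for $n=2$, while for every $n\ge3$ it is dominated by another genuine cdf.

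For instance, if $n=3$ and the constant is $1/2$, the values of $d_w^*$ are $0,\frac{11}{30},\frac{19}{30},1$. Replace $\frac{11}{30}$ by $\frac13$ on $[Y_1,t_0)$ when $Y_1<t_0\le Y_2$, and replace $\frac{19}{30}$ by $\frac23$ on $[t_0,Y_3)$ when $Y_2<t_0<Y_3$. By \eqref{D} and \eqref{gain}, this lowers the risk by $F(t_0)^2(1-F(t_0))^2/300$.
\end{example}

\section{Weights that depend on the spacings}

The admissible cases of Theorem \ref{thm.class} have $w=1$ on all steps but at most one. One might therefore hope that $d_w^*$ is inadmissible whenever $w<1$ almost surely. This is false for every $n\ge2$. Let $\sigma=\sigma(x,t)$ be the smallest distance between two of the $n+1$ points $x_1,\ldots,x_n,t$.

\begin{thm}\label{thm.parity}
For any target $d_0$, the following hold under loss \eqref{loss}.
\begin{enumerate}
\item[(a)] If $n$ is even and $w\to1$ uniformly as $\sigma\to0$, then $d_w^*$ is admissible.
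\item[(b)] If $n\ge2$ and $1-w\le\exp(-\sigma^{-2})$, then $d_w^*$ is admissible.
\item[(c)] If $n$ is odd and $(1-w)^2\ge\kappa\min(\sigma,1)$ for some $\kappa>0$, then there is an estimator, not necessarily monotone, whose risk is strictly smaller than that of $d_w^*$ at every $F\in\FF$.
\end{enumerate}
\end{thm}
\begin{proof} See Section \ref{p.parity}. \end{proof}

\begin{example}
The continuous weights
$$w^{(1)}=1-\exp(-\sigma^{-2}),\qquad w^{(2)}=\frac1{1+\sqrt\sigma}$$
lie in $(0,1)$ except at ties. Under $w^{(1)}$, the rule $d_w^*$ is admissible for every $n\ge2$. Under $w^{(2)}$, it is admissible if and only if $n$ is even, since (c) applies with $\kappa=1/4$. With the target $d_0=d^*$ we have $d_w^*=d^*$, so these are statements about Aggarwal's estimator itself. In particular, the hypothesis $w\le1-\eta$ of Theorem \ref{thm.two} cannot be weakened to $w<1$ almost surely.
\end{example}

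\section{Concluding remarks}

The inadmissibility that JLM obtained for constant weights persists for every weight that stays away from $1$ on two steps. Among invariant weights it fails precisely in the cases of Theorem \ref{thm.class}, and Theorem \ref{thm.parity} shows that it can also fail when $w$ reaches $1$ only at ties.

Our dominating estimators serve to decide admissibility, and we have not tried to make their gains large. Like Theorem 6 of JLM, our results concern the estimation of $F$ itself. We have not determined what replaces \eqref{crit} when a transform $\tau(F)$ is estimated, as in nomination sampling. For odd $n$, the exact boundary between parts (b) and (c) of Theorem \ref{thm.parity} is also left open.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem.risk}}\label{p.risk}

The integrand in \eqref{loss} equals $(d-wd_0-(1-w)F)^2+w(1-w)(d_0-F)^2$. Let $T\sim F$ be independent of $X$. For any $e=d-d_w^*$, it follows that
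$$R(d,F)-R(d_w^*,F)=E_F\big[e^2-2(1-w)\,e\,(F(T)-d^*)\big],$$
where $e$, $w$ and $d^*$ are evaluated at $(X,T)$. The rank of $T$ in the pooled sample is uniform on $\{1,\ldots,m\}$ and independent of the pooled order statistics $Z$. When this rank is $i$, we have $d^*=i/N$. This proves the formula for symmetric $e$.

For general $e$, let $\bar e$ be its average over permutations of $x$. The risk difference is then $D(\bar e,F)/m+E_F(e-\bar e)^2$. If this is nonpositive on $\FF$, so is $D(\bar e,\cdot)$, and the hypothesis gives $\bar e(Z)=0$ almost surely. The risk difference is then nonnegative, hence zero, for every $F$. \qed

\subsection{A multinomial problem}\label{p.cells}

Fix $i$, put $j=N-i$, and define
$$G(s)=G_i(s)=\min(s,i)-\frac{is}N,\qquad s=0,\ldots,N.$$
Thus $G(0)=G(N)=0$, and $G>0$ elsewhere. Divide $(0,1)$ into $r$ consecutive cells of lengths $p=(p_1,\ldots,p_r)$, with zero lengths allowed. Let $U_1<\cdots<U_m$ be uniform order statistics and let $K$ be their vector of cell counts. For a count vector $k$, write $s_c=k_1+\cdots+k_c$ and $s_0=0$. Let $\one_c$ be the $c$th unit vector. For a count vector $l$ with total $N$, put $b_l(p)=\binom Nl\prod_cp_c^{l_c}$. We claim that
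\begin{equation}\label{key}
E\Big[\Big(U_i-\frac iN\Big)\II(K=k)\Big]=\frac1N\sum_{c=1}^rb_{k+\one_c}(p)\,\{G(s_c+1)-G(s_{c-1})\}.
\end{equation}

To see this, add one more uniform observation, and let $\rho$ be its rank among all $N$. Since $U_i=P(\rho\le i\mid U_1,\ldots,U_m)$, we may replace $U_i$ by $\II(\rho\le i)$ on the left. Now $K=k$ with the new point in cell $c$ if and only if the enlarged sample has counts $k+\one_c$ and $s_{c-1}<\rho\le s_c+1$. Also, $\rho$ is uniform and independent of the enlarged counts. As $\sum_{\rho\le s}\{\II(\rho\le i)-i/N\}=G(s)$, we obtain \eqref{key}.

For two cells, of lengths $p$ and $q=1-p$, we identify $K$ with the first count and write $b_k=\binom Nkp^kq^{N-k}$. The right side of \eqref{key} becomes $\{b_{k+1}G(k+1)-b_kG(k)\}/N$. Hence, for any function $\gamma$,
\begin{equation}\label{twocell}
E\Big[\gamma(K)\Big(U_i-\frac iN\Big)\Big]=\frac1N\sum_{k=1}^mb_k\,G(k)\,\{\gamma(k-1)-\gamma(k)\}.
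\end{equation}
This leads to a moment problem for the numbers
$$\mu_k=\Big\{\binom NkG(k)\Big\}^{-1},\qquad k=1,\ldots,m.$$

\begin{lemma}\label{lem.mom}
Let $i\le j$.
\begin{enumerate}
\item[(a)] If \eqref{crit} holds, there is a finite positive measure $\lambda$ on $[0,1]$ with $\int p^{k-1}(1-p)^{m-k}d\lambda(p)=\mu_k$ for $k=1,\ldots,m$.
\item[(b)] If \eqref{crit} fails, there is a polynomial $\sum_{k=1}^m\pi_kx^k$, nonnegative on $[0,\infty)$, with $\pi_i\ge0$ and $\sum_k\pi_k\mu_k<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a linear functional by $\MM(x^k)=\mu_k/\mu_i$, $1\le k\le m$.

\emph{Step 1: a minimization for $i\ge3$.} From the definition of $G$,
$$\MM(x^{i-2})=\frac{(j+1)(j+2)}{(i-1)(i-2)},\quad \MM(x^{i-1})=\frac{j+1}{i-1},\quad \MM(x^{i+h})=\prod_{s=1}^h\frac{i+s}{j-s}$$
for $0\le h<j$. Put $\langle Q,\tilde Q\rangle=\MM(x^iQ\tilde Q)$ and $\nu(Q)=\MM(x^{i-1}Q)$, so that
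\begin{equation}\label{quad}
\MM\big(x^{i-2}(1+xQ)^2\big)=\MM(x^{i-2})+2\nu(Q)+\langle Q,Q\rangle .
\end{equation}
This is defined for polynomials $Q$ of degree at most $1$, and of degree at most $2$ when $j\ge5$. Consider
$$Q_0=1,\quad Q_1=1-\frac{j-1}{i+1}x,\quad Q_2=1-2\,\frac{j-2}{i+1}x+\frac{(j-2)(j-3)}{(i+1)(i+2)}x^2,$$
the last only when $j\ge5$. Substituting the values of $\MM$ shows that these polynomials are orthogonal, that $\langle Q_0,Q_0\rangle=1$ and $\nu(Q_0)=(j+1)/(i-1)$, and that
\begin{align*}
\langle Q_1,Q_1\rangle&=\frac N{(i+1)(j-2)},&
\nu(Q_1)&=\frac{2N}{(i-1)(i+1)},\\
\langle Q_2,Q_2\rangle&=\frac{2N(N-1)}{(i+1)(i+2)(j-1)(j-4)},&
\nu(Q_2)&=\frac{N\{(i+5)(j-1)+2(i-1)\}}{(i-1)(i+1)(i+2)(j-1)}.
\end{align*}
The minimum of \eqref{quad} is attained at $Q=-\sum_h\nu(Q_h)Q_h/\langle Q_h,Q_h\rangle$, and it equals $\MM(x^{i-2})-\sum_h\nu(Q_h)^2/\langle Q_h,Q_h\rangle$. Apart from the positive factor $N/\{(i-1)^2(i+1)\}$, this is $\alpha$ for $\deg Q\le1$ and $\alpha-\beta$ for $\deg Q\le2$, where
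$$\alpha=\frac{3\{4-(i-3)(j-3)\}}{i-2},\qquad
\beta=\frac{(j-4)\{(i+5)(j-1)+2(i-1)\}^2}{2(N-1)(i+2)(j-1)}.$$

\emph{Step 2: proof of (b).} If \eqref{crit} fails, one of three cases occurs.
\begin{itemize}
\item $i=3$ and $j\ge7$. Then $\beta\ge\frac3{10}\cdot\frac{64(j-1)}{j+2}\ge\frac{64}5>12=\alpha$.
\item $i=4$ and $j\ge5$. Then $\beta\ge\frac{81(j-1)}{12(j+3)}\ge\frac{27}8>3\ge\alpha$.
\item $j\ge i\ge5$. Then $\beta>0\ge\alpha$.
\end{itemize}
So $\MM$ is negative on $x^{i-2}(1+xQ)^2$ for the minimizing quadratic $Q$. The coefficient of $x^i$ in this polynomial is $Q(0)^2+2Q'(0)$. It is nonnegative because $\nu(Q_h)>0$ and $Q_h'(0)\le0$ for each $h$.

\emph{Step 3: proof of (a).} For $d\lambda_0=(N/i)\,p\,dp$, the integrals in (a) are
$$\mu_k^0=\Big\{\binom Nk\frac{i(N-k)}N\Big\}^{-1}.$$
We have $\mu_k^0=\mu_k$ for $k\ge i$, and $\mu_k^0<\mu_k$ for $k<i$. If $i\le2$, it suffices to add to $\lambda_0$ an atom of mass $\mu_1-\mu_1^0$ at $0$.

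If $i=j=4$, then $420\,(\mu_1,\ldots,\mu_7)=(105,15,5,3,5,15,105)$, that is,
$$420\,\mu_k=1+(2+\sqrt3)^{k-4}+(2-\sqrt3)^{k-4}+52\,\II(k\in\{1,7\}).$$
A geometric sequence with ratio $x>0$ is produced by an atom at $x/(1+x)$. The last term is produced by atoms at $0$ and $1$.

There remains $i=3$ with $3\le j\le6$, where $m=j+2$. We use two classical facts (see Karlin and Studden, 1966).
\begin{itemize}
\item A linear functional on the polynomials of degree at most $m-1$ is given by a finite positive measure on $[0,1]$ if it is nonnegative on those that are nonnegative on $[0,1]$.
\item A polynomial of degree at most $m-1$ that is nonnegative on $[0,\infty)$ is a sum of terms $A(x)^2$ and $xB(x)^2$, each of degree at most $m-1$.
\end{itemize}
After substituting $x=p/(1-p)$, it is thus enough to show that $\MM(xA^2)\ge0$ and $\MM(x^2B^2)\ge0$ whenever the arguments have degree at most $m$.

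Both inequalities hold with $\mu^0$ in place of $\mu$. Since $\mu_2\ge\mu_2^0$ and $\mu_k=\mu_k^0$ for $k\ge3$, this settles $\MM(x^2B^2)$, and also $\MM(xA^2)$ when $A(0)=0$. Otherwise we rescale so that $A=1+xQ$ and apply Step 1. For $j=3,4$, we have $\deg Q\le1$ and $\alpha=12>0$. For $j=5,6$, we have $\deg Q\le2$, and $\beta$ equals $162/35$ and $242/25$ respectively. Both values are less than $\alpha=12$.
\end{proof}

For a real function $\gamma$ of the count vector in $r$ cells, define the polynomial
$$P_\gamma(p)=E\big[\gamma(K)^2-2\gamma(K)(U_i-i/N)\big].$$

\begin{lemma}\label{lem.cells}
Let $i\le j$ satisfy \eqref{crit}, and let $r\ge1$. If $P_\gamma(p)\le0$ for every probability vector $p$, then $\gamma\equiv0$.
\end{lemma}

\begin{proof}
Suppose not. Choose $k$ with $\gamma(k)\ne0$ having as few nonzero entries as possible, and give length zero to the cells that $k$ leaves empty. After deleting these cells, we have $r\le m$, and $\gamma$ is nonzero only on \emph{positive} vectors, meaning those with all entries at least $1$. If $r=1$, then $P_\gamma=\gamma(m)^2>0$, which is impossible. So $r\ge2$. By \eqref{key}, $P_\gamma(p)/(p_1\cdots p_r)$ is a polynomial, and by continuity it is nonpositive on the closed simplex.

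\emph{Case 1: $i\le3$ or $r=2$.} For positive $l$ with total $N$, let
$$H(l)=\prod_{c=1}^{r-1}\frac1{G(l_1+\cdots+l_c)}.$$
We construct a finite positive measure $\Lambda_r$ on the closed simplex such that
\begin{equation}\label{prior}
\binom Nl\int\prod_{c=1}^rp_c^{l_c-1}\,d\Lambda_r(p)=H(l)\qquad\text{for all such }l.
\end{equation}
For $r=2$, this is Lemma \ref{lem.mom}(a). Now let $i\le3$, and suppose $\Lambda_r$ is given. Take the image of the measure $(N/i)\,p_r\,y\,d\Lambda_r(p)\,dy$, with $0<y<1$, under the map
$$(p,y)\mapsto(p_1,\ldots,p_{r-1},\,p_ry,\,p_r(1-y)).$$
For this image and $l=(l_1,\ldots,l_{r+1})$, a beta integral shows that the left side of \eqref{prior} is
$$H(l_1,\ldots,l_{r-1},l_r+l_{r+1})\,\frac N{i(N-s)},\qquad s=l_1+\cdots+l_r\ge r .$$
This equals $H(l)$ when $s\ge i$. The only other possibility is $i=3$, $r=2$ and $l=(1,1,N-2)$, and then the value is smaller than $H(l)$. An atom at $(0,0,1)$ makes up the deficit and affects no other $l$. This gives $\Lambda_{r+1}$.

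Now integrate $P_\gamma(p)/(p_1\cdots p_r)$ against $\Lambda_r$. By \eqref{key} and \eqref{prior}, the coefficient of $-2\gamma(k)/N$, for positive $k$, is
$$\sum_{c=1}^rH(k+\one_c)\{G(s_c+1)-G(s_{c-1})\}.$$
This sum telescopes to zero, because $G(s_0)=G(s_r+1)=0$ and
$$H(k+\one_c)\,G(s_c+1)=H(k+\one_{c+1})\,G(s_c),\qquad1\le c<r.$$
Since $P(K=k)=\sum_c(k_c+1)b_{k+\one_c}(p)/N$, the coefficient of $\gamma(k)^2$ is $\sum_c(k_c+1)H(k+\one_c)/N>0$. The integral is therefore positive, a contradiction.

\emph{Case 2: $i=j=4$ and $r\ge3$.} Here $m=7$. Let $h\ge1$ be the least value of $k_2+\cdots+k_{r-1}$ among vectors with $\gamma(k)\ne0$. For $0<x<1$, take $p_1=(1-\epsilon)x$ and $p_r=(1-\epsilon)(1-x)$, and share the length $\epsilon$ equally among the other cells. Dividing $P_\gamma$ by $\epsilon^hx(1-x)$ and letting $\epsilon\to0$ gives
\begin{equation}\label{edge}
\sum_kC_k\,x^{k_1-1}(1-x)^{k_r-1}\big\{\gamma(k)^2-2\gamma(k)(v_k(x)-\tfrac12)\big\}\le0 .
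\end{equation}
The sum is over positive $k$ with $k_1+k_r=7-h$, the $C_k$ are positive constants, and
$$v_k(x)=\lim_{\epsilon\to0}E[U_4\mid K=k]=
\begin{cases}4x/(k_1+1)&\text{if }k_1\ge4,\\ 1-4(1-x)/(k_r+1)&\text{if }k_r\ge4,\\ x&\text{otherwise.}\end{cases}$$
By continuity, \eqref{edge} holds on $[0,1]$. For each $h$, we integrate it against a measure that removes all the terms linear in $\gamma$.
\begin{itemize}
\item For $h=1$, use $x(1-x)\,dx$. The $k$th term is then weighted by a multiple of the Beta$(k_1+1,k_r+1)$ density. Under this density $x$ has mean $(k_1+1)/8$, so $v_k$ has mean $1/2$.
\item For $h=2$, use mass $1$ at $1/2$ and mass $1/24$ at each of $0$ and $1$. For $(k_1,k_r)=(4,1)$ we get $\frac18(\frac25-\frac12)+\frac1{24}(\frac45-\frac12)=0$. For $(3,2)$ only the atom at $1/2$ contributes, and $v_k(1/2)=1/2$. The pairs $(1,4)$ and $(2,3)$ are symmetric to these.
\item For $h\ge3$, we always have $v_k(x)=x$, and we use an atom at $1/2$.
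\end{itemize}
In each case, every $\gamma(k)^2$ in \eqref{edge} keeps a positive coefficient. This contradicts the choice of $h$.
\end{proof}

\subsection{Distributions concentrated near a finite set}\label{p.reg}

The following construction is used for Theorems \ref{thm.pp} and \ref{thm.parity}. Let $f$ be a bounded Borel function on $\ZZ$, possibly vector valued, and let $F_0\in\FF$ be strictly increasing on $\RR$. Call $z\in\ZZ$ \emph{regular} for $f$ if $(F_0(z_1),\ldots,F_0(z_m))$ is a Lebesgue point of the map $u\mapsto f(F_0^{-1}(u_1),\ldots,F_0^{-1}(u_m))$. Call a subset of $\RR$ regular if all of its increasing $m$-tuples are regular. By Lebesgue's differentiation theorem, countably many independent points, with laws absolutely continuous with respect to $F_0$, almost surely form a regular set.

Put $I_\delta(y)=\{x:|F_0(x)-F_0(y)|<\delta\}$. These intervals shrink to $y$ as $\delta\to0$. Given a finite set $S$ and probabilities $(p_y)_{y\in S}$, let $F_\delta\in\FF$ be the mixture, with weights $p_y$, of $F_0$ conditioned on the intervals $I_\delta(y)$. We take $\delta$ small enough for these intervals to be disjoint. Let $z$ be a regular tuple from $S$, and condition a sample from $F_\delta$ on having one point in each $I_\delta(z_i)$. Under this conditional law,
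\begin{equation}\label{leb}
E|f(Z)-f(z)|\to0\ \text{ as }\delta\to0,\qquad EF_\delta(Z_i)=\sum_{y<z_i}p_y+\frac{p_{z_i}}2 .
\end{equation}
The first statement is the definition of a Lebesgue point. The second holds because $F_\delta(Z_i)$ is then uniform on the interval of length $p_{z_i}$ that starts at $\sum_{y<z_i}p_y$.

Finally, an event that has positive probability under some $F\in\FF$ also has positive probability under the strictly increasing cdf $F_0=(F+\Phi)/2$.

\subsection{Proof of Theorem \ref{thm.pp}}\label{p.pp}

Truncating an estimator to $[0,1]$ and averaging it over permutations of the sample cannot increase its risk. Hence (a) implies admissibility, and it suffices to prove (a) and (b). Reflecting the line exchanges $i$ and $j$, and it replaces $\gamma(k)$ by $-\gamma(m-k)$. This preserves the inequality required of $\gamma$ in (b). We may therefore assume $i\le j$.

\emph{Part (a).} Suppose the conclusion fails. By Section \ref{p.reg}, there are a strictly increasing $F_0$ and a tuple $z$, regular for $g$, with $|g(z)|=2\eta>0$. Given $L'$, draw $L'$ independent points from $F_0$ conditioned on $I_\delta(z_c)$, for each $c=1,\ldots,m$. The resulting set is almost surely regular. If $\delta$ is small enough, then by \eqref{leb} there is a positive probability that $|g|\ge\eta$ on all $(L')^m$ tuples having one point from each group. So there are arbitrarily large finite sets $S_1<\cdots<S_m$, with regular union $S$, such that $|g|\ge\eta$ on $S_1\times\cdots\times S_m$.

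We now use the product Ramsey theorem (Graham, Rothschild and Spencer, 1990, Section 5.1), which states the following. Fix $k_1,\ldots,k_m$, a size $L$ and a number of colours. If $S_1,\ldots,S_m$ are large enough, then every colouring of $\prod_c\binom{S_c}{k_c}$ is constant on $\prod_c\binom{S_c'}{k_c}$ for some subsets $S_c'\subseteq S_c$ of size $L$.

Let $L\ge m$, and divide the range of $g$ into finitely many intervals of length at most $1/L$. Colour each tuple by the interval that contains its value, and apply the theorem to each count vector $k$ in turn. We may then assume that $|S_c|=L$ for all $c$, and that there is a function $\gamma_L$, with $|\gamma_L|\le\sup|g|$ and $|\gamma_L(1,\ldots,1)|\ge\eta$, such that
$$|g(z')-\gamma_L(k)|\le1/L$$
for every tuple $z'$ having $k_c$ points in $S_c$, $c=1,\ldots,m$.

Given a probability vector $(p_1,\ldots,p_m)$, put mass $p_c/L$ on each point of $S_c$ and form $F_\delta$. Let $K$ count the observations near each $S_c$. Then $(K,F_\delta(Z_i))$ has the law of $(K,U_i)$ in Section \ref{p.cells}. Two observations fall in the same interval $I_\delta(y)$ with probability at most $\binom m2/L$. Hence \eqref{leb} gives
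$$\limsup_{\delta\to0}E_{F_\delta}|g(Z)-\gamma_L(K)|\le C/L,$$
and \eqref{gineq} yields $P_{\gamma_L}(p)\le C'/L$. The constants depend only on $m$ and $\sup|g|$. Along a subsequence, $\gamma_L$ converges to some $\gamma$, which satisfies $P_\gamma\le0$ and $\gamma(1,\ldots,1)\neq0$. This contradicts Lemma \ref{lem.cells}.

\emph{Part (b).} Take $(\pi_k)$ from Lemma \ref{lem.mom}(b), and choose $\eta>0$ so that $\sum_k(\pi_k+\eta)\mu_k=0$. Define
$$\gamma(k)=-\sum_{h=1}^k(\pi_h+\eta)\mu_h .$$
Then $\gamma(0)=\gamma(m)=0$ and $\gamma(i-1)\ge\gamma(i)$. Put $p=F(t_0)$, $q=1-p$ and $A=\sum_{k=1}^mp^kq^{N-k}$. By \eqref{twocell},
$$E_F\big[\gamma(K)(F(Z_i)-i/N)\big]=\frac1N\sum_{k=1}^m(\pi_k+\eta)p^kq^{N-k}\ge\frac{\eta A}N .$$
On the other hand, for a constant $C$ that does not depend on $F$,
$$E_F\gamma(K)^2\le C\sum_{k=1}^{m-1}p^kq^{m-k}(p+q)\le2CA .$$
The risk therefore changes by at most $2\epsilon A(C\epsilon-\eta/N)$. Since $A>0$ for $0<p<1$, any $\epsilon<\eta/(CN)$ will do. \qed

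\subsection{Proof of Theorem \ref{thm.two}}\label{p.two}

On $J_i\cup J_{i'}$ we have $\eta/N\le d_w^*\le1-\eta/N$, and the perturbation is at most $\epsilon/\eta\le\eta/N$ in absolute value. So the new rule takes values in $[0,1]$.

Let $p=F(t_0)$, and let $B=\{Z_i<t_0\le Z_{i'}\}=\{i\le K<i'\}$. In the notation of Lemma \ref{lem.risk}, $a_{i'}e_{i'}=-a_ie_i=\epsilon\II(B)$, and the other coordinates of $e$ vanish. Apply \eqref{twocell} to the ranks $i'$ and $i$, with $\gamma(k)=\II(i\le k<i')$, and subtract. This gives
\begin{equation}\label{gain}
E_F\Big[\II(B)\Big(F(Z_{i'})-F(Z_i)-\frac{i'-i}N\Big)\Big]=\frac{i'-i}{N^2}\{i\,b_i+(N-i')\,b_{i'}\}.
\end{equation}
The right side is at least $(b_i+b_{i'})/N^2$. Adding one observation raises $K$ by at most one, and $p^kq^{N-k}$ is monotone in $k$. Hence $P_F(B)\le\sum_{k=i}^{i'}b_k\le2^N(b_i+b_{i'})$, and
$$D(e,F)\le2\epsilon\,P_F(B)\Big(\frac\epsilon{\eta^2}-\frac1{2^NN^2}\Big).$$
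Since $P_F(B)>0$ when $0<p<1$, the result follows. \qed

\subsection{Proof of Theorem \ref{thm.class}}\label{p.class}

If all $w_i=1$, then $D(e,F)=\sum_iE_Fe_i(Z)^2$, and Lemma \ref{lem.risk} gives admissibility. If two of the $w_i$ are less than $1$, Theorem \ref{thm.two} gives inadmissibility.

Now suppose that $w_i<1$ for exactly one $i$. With $g=e_i/(1-w_i)$, we have
$$D(e,F)=(1-w_i)^2E_F\big[g(Z)^2-2g(Z)(F(Z_i)-i/N)\big]+\sum_{h\ne i}E_Fe_h(Z)^2 .$$
If \eqref{crit} holds and $D(e,\cdot)\le0$, Theorem \ref{thm.pp}(a) gives $g(Z)=0$, and hence $e(Z)=0$, almost surely. So $d_w^*$ is admissible by Lemma \ref{lem.risk}. If \eqref{crit} fails, add $\epsilon(1-w_i)\gamma(K)$ to $d_w^*$ on $J_i$. Here $\gamma$ comes from Theorem \ref{thm.pp}(b), and $K$ counts those of $x_1,\ldots,x_n,t$ that are less than $t_0$. On $J_i$, the rule $d_w^*$ is at distance at least $(1-w_i)/N$ from $0$ and $1$. For small $\epsilon$ we thus obtain a dominating estimator.

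As $t$ increases through $J_i$, the count $K$ either stays fixed or drops from $i$ to $i-1$ at $t_0$. Since $\gamma(i-1)\ge\gamma(i)$, the perturbation is nondecreasing and right-continuous within each step. The same is true of $\xi$. If $d_w^*$ has values $u_1<\cdots<u_{n+1}$, its jumps between steps remain positive for small $\epsilon$. This proves the last assertion. \qed

\subsection{Proof of Theorem \ref{thm.parity}}\label{p.parity}

For (a) and (b), suppose that $e:\ZZ\to[-1,1]^m$ satisfies $D(e,\cdot)\le0$, and that $e(Z)\ne0$ with positive probability under some $F$. By Lemma \ref{lem.risk}, it suffices to derive a contradiction. Draw an infinite sample from $F_0=(F+\Phi)/2$. Almost surely it is dense in $\RR$, is regular for $(e_1,\ldots,e_m,a_1,\ldots,a_m)$, and contains a tuple at which $e\ne0$. Fix such a set $\Omega$. We write $|e|$ for the Euclidean norm, and $\sigma(z)$ for the smallest spacing of $z$.

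Let $S\subset\Omega$ be finite, with probabilities $(p_y)$, and form $F_\delta$. The integrand in \eqref{D} is at least $-\sum_ia_i(Z)^2$. Under the hypothesis of either (a) or (b), this bound tends to $0$ uniformly on samples having two points in the same $I_\delta(y)$. Letting $\delta\to0$ and applying \eqref{leb} to the other samples, we get
\begin{equation}\label{finite}
\sum_zp_{z_1}\cdots p_{z_m}\Big\{|e(z)|^2-2\sum_{i=1}^ma_i(z)e_i(z)\Big(\sum_{y<z_i}p_y+\frac{p_{z_i}}2-\frac iN\Big)\Big\}\le0,
\end{equation}
where $z$ runs over the increasing $m$-tuples from $S$. Define
$$\theta_h(z)=\sum_{i=1}^ma_i(z)e_i(z)\Big(\II(h<i)-\frac iN\Big),\qquad h=0,\ldots,m,$$
and note that $\sum_{h=0}^m\theta_h(z)=0$. The sum over $i$ in \eqref{finite} is a linear function of the probability vector $p$. In it, $p_{z_c}$ has coefficient $(\theta_{c-1}+\theta_c)/2$, and $p_y$ has coefficient $\theta_h$ if $z_h<y<z_{h+1}$.

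Take $S=\{z_1,\ldots,z_m\}$, divide \eqref{finite} by the product of the probabilities, and let $p_{z_c}\to1$. For every tuple $z$ from $\Omega$, this gives
\begin{equation}\label{pair}
|e(z)|^2\le\theta_{c-1}(z)+\theta_c(z),\qquad c=1,\ldots,m.
\end{equation}

\emph{Part (a).} Here $m$ is odd. Summing \eqref{pair} over $c=1,3,\ldots,m$ yields $\frac N2|e(z)|^2\le\sum_h\theta_h(z)=0$ for every tuple from $\Omega$, a contradiction.

\emph{Part (b).} By (a), we may assume that $m\ge4$ is even. Summing \eqref{pair} over $c=1$ and $c=4,6,\ldots,m$ gives $|e(z)|^2\le-\theta_2(z)$.

Let $z$ be a tuple from $\Omega$ with $e(z)\ne0$, and choose $y\in\Omega$ in the middle ninth of $(z_2,z_3)$. Apply \eqref{finite} to $S=\{z_1,\ldots,z_m,y\}$, with
$$p_{z_1}=\cdots=p_{z_m}=\epsilon=\frac{|e(z)|}{2m^{3/2}},\qquad p_y=1-m\epsilon\ge\frac12 .$$
Since $|\theta_h|\le\sqrt m\,|e|$, the term belonging to $z$ is at least
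$$\epsilon^m\big\{|e(z)|^2-2p_y\theta_2(z)-2m^{3/2}\epsilon|e(z)|\big\}\ge\epsilon^m|e(z)|^2 .$$
Each of the other $m$ tuples $z'$ contributes at least $-2\sqrt m\,\epsilon^{m-1}\exp(-\sigma(z')^{-2})\,|e(z')|$. Hence one of them satisfies
$$|e(z)|^3\le4m^3\exp(-\sigma(z')^{-2})\,|e(z')| .$$
In particular, $e(z')\ne0$. Also, $(z_2',z_3')$ is either $(z_2,y)$ or $(y,z_3)$, so $z_3'-z_2'\le\frac59(z_3-z_2)$.

We can therefore iterate. With $\Delta=z_3-z_2$, the $l$th new tuple has $\sigma\le(5/9)^l\Delta$. After $L$ iterations,
$$\log|e(z)|\le\sum_{l=1}^L3^{-l}\Big\{\log(4m^3)-\Delta^{-2}\Big(\frac{81}{25}\Big)^l\Big\}+3^{-L}\log\sqrt m .$$
As $81/25>3$, the right side tends to $-\infty$. This contradicts $e(z)\ne0$.

\emph{Part (c).} Here $m$ is even. Consider the Vandermonde determinant
$$V(z)=\prod_{h<l}(\Phi(z_l)-\Phi(z_h)),$$
which satisfies $0<V\le\min(\sigma,1)\le a_i^2/\kappa$ on $\ZZ$. For $0<\epsilon<\kappa/(mN)$, define $d=d_w^*+e$ by
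$$e_i(z)=\epsilon(-1)^iV(z)/a_i(z),$$
with $e=0$ at ties. Then $|e_i|\le a_i/N$, so $d$ takes values in $[0,1]$. Also, $e_i^2\le\epsilon^2V/\kappa$.

Add one observation to the sample $Z$. Let $W$ be the $N$ order statistics and let $\rho$ be the rank of the new point, so that $Z=W_{-\rho}$. The determinant whose $\rho$th column is $(1,1,\Phi(W_\rho),\ldots,\Phi(W_\rho)^{m-1})$ has two equal rows. Expanding it along the first row shows that $\sum_\rho(-1)^\rho V(W_{-\rho})=0$. Since $\rho$ is uniform and independent of $W$, we get $E_F[(-1)^\rho V(Z)]=0$. For even $m$ we have $\sum_{i=1}^m(-1)^i\II(\rho\le i)=\{1+(-1)^\rho\}/2$, and hence
$$E_F\Big[V(Z)\sum_{i=1}^m(-1)^iF(Z_i)\Big]=\frac12E_FV(Z).$$
Finally, $\sum_i(-1)^ii/N=\frac12-\frac1{2N}$. Substituting into \eqref{D} gives
$$D(e,F)\le\epsilon\Big(\frac{m\epsilon}\kappa-\frac1N\Big)E_FV(Z)<0$$
for every $F\in\FF$. \qed

\end{document}
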